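# The Sharp Worst-Case Privacy–Distortion Law of Support-Constrained Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the integer line, support-constrained randomized response protects inputs within distance $H$ at a distortion of order $H/\delta$. We determine what a guarantee of this kind implies on an arbitrary finite metric alphabet. Suppose that, for every $H$, reports within radius $\kappa H$ can keep inputs at distance at most $H$ within total variation $\theta<1/2$. Then $(\varepsilon,\delta)$-privacy is attainable with radius $(1+o(1))(\kappa^2+1)H\ln(1/\delta)/\varepsilon$. The square and the leading constant are both optimal as $\kappa\to\infty$ and $\theta\uparrow1/2$, even for expected distortion. The extremal alphabets are built from flags of subspaces. On the flags themselves, the $H/\delta$ law is optimal among all channels over a wide range of $\delta$. Finally, bounded $\kappa$ is necessary and sufficient for group privacy to determine the optimal radius of every query up to a constant factor.

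## I. Introduction

A support-constrained channel never reports a symbol far from the truth. Its privacy specification names the pairs of inputs that must remain hard to distinguish, typically those within a public range $H$. Different inputs then have different supports, and the parameter $\delta$ must pay for the mismatch.

Zamani, Sadeghi, and Skoglund [1] solved the design problem for randomized response on the integer line. Their optimal distortion is $H/(4\delta)+O(1)$. The leading term does not involve $\varepsilon$, and a uniform window attains it already at $\varepsilon=0$. On the line, a geometric taper uses $\varepsilon$ to reduce the radius to about $H\ln(1/\delta)/\varepsilon$ [3]. That construction relies on translations, which networks, hierarchies, and most other structured alphabets lack. This raises two questions. Can an $H/\delta$ law always be converted into a logarithmic one, and at what price? Is it ever the true optimum?

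Our first result is a conversion that holds on every finite metric alphabet. Let $\tau(r)$ be the radius needed to keep inputs at distance $r$ within a fixed total variation below $1/2$. Then $(\varepsilon,\delta)$-privacy needs radius at most
$$
r+\tau(\tau(r)),\qquad r=(1+o(1))\,\frac{H\ln(1/\delta)}{\varepsilon}.
$$

Our second result is a matching converse. We construct alphabets with $\tau(r)\le\kappa r$ for all $r$ on which every private channel has distortion at least $(1-o(1))\kappa^2H\ln(1/\delta)/\varepsilon$. This identifies the worst-case law together with its constant. Along the way, we find the limiting privacy–distortion function of the flag alphabet, which follows the $H/\delta$ law for every fixed $\varepsilon$.

Our third result concerns arbitrary queries and privacy relations. When $\kappa$ is bounded, group privacy gives the optimal radius and a packing argument gives the optimal expected distortion, up to constants. Conversely, distortion linear in $H$ at any single nontrivial privacy level forces $\kappa$ to be bounded.

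Sections II and III give the background and the model. Sections IV–VI state the results, and Sections VII and VIII illustrate them and describe their limits. All proofs are in the appendix.

## II. Related Work and Positioning

The analyses in [1], [2] compute privacy defects for specified families of sparse channels. Bounded additive noise has been optimized on the line [3] and for vector queries [4]. We optimize over all channels and assume no additive structure.

The closest general theory is that of Boedihardjo, Strohmer, and Vershynin [5]. They characterize accuracy under pure metric privacy by packing quantities in two cases: a single connected metric, and an ultrametric output space. Theorem 4 below is an approximate-privacy counterpart for arbitrary relations and all output metrics with bounded $\kappa$. Bun et al. [6] amplify $\delta$ for statistical problems by running a stable algorithm on independent samples and selecting a frequent output. Our conversion also takes a majority, but it has only one worst-case input to work with.

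The hypothesis on $\tau$ is a quantitative form of Yu's property A [7]. It is closely related to separating and capped random partitions [8], [9]. The cores in Lemma 1 are a fractional form of padded partitions. In $d$-dimensional Euclidean space, separation costs $\sqrt d$ and padding costs $d$ [10]. That gap gives no privacy converse, since Gaussian noise does not need padding. Our converse therefore requires a different geometry.

Several tools are borrowed. We weight reports by their distance in the privacy relation, as in the exponential and inverse-sensitivity mechanisms [13], [14] and in [5]. We also use the packing argument of [15], Cheeger's level-set argument, and standard facts about flags [16].

## III. Relational Privacy on a Metric Alphabet

Let $(\mathcal X,d)$ be a finite metric space. A *query* is a map $f:\mathcal U\to\mathcal X$ on a finite set carrying a symmetric relation $\mathcal R$. A channel $M$ from $\mathcal U$ to $\mathcal X$ is $(\varepsilon,\delta)$-private if
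$$
\sum_y\bigl[M(y\mid u)-e^\varepsilon M(y\mid v)\bigr]_+\le\delta
\qquad\text{for all }(u,v)\in\mathcal R .
$$
Its *radius* is the largest $d(f(u),y)$ with $M(y\mid u)>0$. Its *distortion* is $\max_u\sum_yM(y\mid u)\,d(f(u),y)$. The minima over private channels are $t_f^*(\varepsilon,\delta)$ and $D_f^*(\varepsilon,\delta)$, so $D_f^*\le t_f^*$.

The range-$H$ model of [1] takes $f$ to be the identity and protects all pairs with $d(x,x')\le H$. In this case we write $t^*(H,\varepsilon,\delta)$ and $D^*(H,\varepsilon,\delta)$. At $\varepsilon=0$ the defect is the total variation distance. Define
$$
\tau_\theta(r)=t^*(r,0,\theta),\qquad
\kappa_\theta=\sup_{r>0}\frac{\tau_\theta(r)}r,\qquad
\kappa=\kappa_{1/4}.
$$
For example, a clamped uniform window gives $\kappa\le2$ on every integer interval.

Let $\rho$ be the path distance in $\mathcal R$, and put
$$
\omega(k)=\max_{\rho(u,v)\le k}d(f(u),f(v)),\qquad
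G_\varepsilon(k)=\sum_{i=0}^{k-1}e^{\varepsilon i}.
$$
The function $\omega$ is subadditive, and $\omega(k)\le kH$ in the range model. Iterating the privacy constraint gives group privacy:
$$
M(E\mid u)\le e^{\varepsilon k}M(E\mid v)+\delta\,G_\varepsilon(k)
\qquad\text{if }\rho(u,v)\le k. \tag{1}
$$

## IV. From Total Variation to Approximate Privacy

A taper needs room around each set of inputs that share a report. Two total-variation channels, used at different ranges, provide that room.

**Lemma 1.** *Let $0<\theta<1/2$ and $r\ge0$. There is a finite family of cores $K_j\subseteq\mathcal X$, with reports $y_j\in\mathcal X$ and weights $\lambda_j>0$, such that every point of $K_j$ is within $\tau_\theta(\tau_\theta(r))$ of $y_j$ and, for every $x$,*
$$
\sum_{j:\,x\in K_j}\lambda_j\ge1,\qquad
\sum_{j:\,d(x,K_j)\le r}\lambda_j\le N_\theta:=\frac{2}{(1-2\theta)^2}. \tag{2}
$$

See Appendix A.

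We let the weight of a report decay with the number of protected steps from the input to its core. A single exponential rate would spend half of $\varepsilon$ on the normalizing constant. We avoid this loss by decaying slowly near the core and at almost the full rate afterwards.

**Theorem 1.** *Let $0<\theta<1/2$, $\varepsilon>0$, $0<\delta<1$, and $0<\eta\le\min\{1,\varepsilon/3\}$. Put*
$$
k=\left\lceil\frac1\eta\ln\frac{N_\theta}\eta\right\rceil+
\left\lceil\frac{\ln(1/\delta)}{\varepsilon-2\eta}\right\rceil .
$$
*Then every query into every finite metric alphabet satisfies*
$$
t_f^*(\varepsilon,\delta)\le\omega(k)+\tau_\theta\bigl(\tau_\theta(\omega(k))\bigr).
$$
*In particular, as $\delta\downarrow0$,*
$$
t^*(H,\varepsilon,\delta)\le(1+o(1))\,(\kappa_\theta^2+1)\,\frac{H\ln(1/\delta)}\varepsilon, \tag{3}
$$
*where the $o(1)$ term depends only on $\theta$, $\varepsilon$, and $\delta$.*

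See Appendix B.

Thus a law $t^*(H,0,\delta)\le\sigma H/\delta$, valid for all $H$ and $\delta$, always yields the radius $(1+o(1))(4\sigma^2+1)H\ln(1/\delta)/\varepsilon$.

## V. Extremal Alphabets and the Sharp Law

A *flag* in $\mathbb F_q^n$ is a chain of subspaces $0=x_0\subset x_1\subset\dots\subset x_n=\mathbb F_q^n$ with $\dim x_i=i$. Two flags are adjacent if they differ in exactly one subspace. Let $\mathcal F_{n,q}$ be the resulting graph metric, and define
$$
F_n(p)=\sum_{j=1}^{n-1}(n-j)\,[1-jp]_+ .
$$
One simple channel reveals regularly spaced subspaces, with a random offset, and discards the others. When $q$ is large, no channel does appreciably better.

**Proposition 1.** *Let $H\ge1$ be an integer, $\varepsilon\ge0$, $0<\delta<1$, and $\delta'=\delta+He^\varepsilon/(q+1)$. On $\mathcal F_{n,q}$ we have $t^*(H,0,\delta)\le nH/(2\delta)$ and*
$$
\sum_{j=1}^{n-1}(n-j)\Bigl[1-2\delta'-\frac{j\delta'}H\Bigr]_+
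\le D^*(H,\varepsilon,\delta)\le F_n(\delta/H).
$$
*For $H=1$ the lower bound improves to $F_n(\delta')$. Hence, for every fixed $\varepsilon$,*
$$
\lim_{q\to\infty}D^*(1,\varepsilon,\delta)=F_n(\delta). \tag{4}
$$

See Appendix C.

Consequently, the optimal radius and distortion are both asymptotic to $nH/(2\delta)$ whenever $\delta\to0$, $n\delta/H\to\infty$, and $q\delta/(He^\varepsilon)\to\infty$. The scaling found in [1] for one family of channels is here a limit on all channels.

The flag alphabet has diameter $\binom n2$, so its distortion stops growing near $\delta=1/n$. To obtain the factor $\ln(1/\delta)/\varepsilon$, we connect adjacent flags through hubs on long paths. The delicate point is to do this without increasing the leading term of $\kappa_\theta$ at any range.

**Theorem 2.** *Let $1/4\le\theta<1/2$, $n\ge4$, $\varepsilon>0$, and $0<\delta\le n^{-2}$. Let $m$ be the largest integer with $\delta G_\varepsilon(m)\le n^{-2}$. There is a finite graph whose path metric satisfies*
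$$
\kappa_\theta\le\bigl(1+20(1-2\theta)\bigr)n+46,\qquad
D^*(1,\varepsilon,\delta)\ge(n^2-3n)\,m .
$$

See Appendix D.

Combining the two theorems gives our main conclusion.

**Corollary 1 (sharp law).** *Let $\Gamma(K,\theta,\varepsilon,\delta)$ be the supremum of $t^*(H,\varepsilon,\delta)/H$ over all $H>0$ and all finite alphabets with $\kappa_\theta\le K$. For every $\varepsilon>0$,*
$$
\Gamma(K,\theta,\varepsilon,\delta)=(1+o(1))\,K^2\,\frac{\ln(1/\delta)}{\varepsilon},
$$
*where first $\delta\downarrow0$, then $K\to\infty$, and then $\theta\uparrow1/2$. The same holds with $D^*$ in place of $t^*$.*

See Appendix E.

## VI. When the Classical Lower Bounds Are Tight

If constant factors are acceptable, one formula covers all queries and all privacy parameters.

**Theorem 3.** *Let $\varepsilon\ge0$ and $0<\delta<1$, and let $\ell$ be the largest integer with $\delta G_\varepsilon(\ell)<1$. Every query satisfies*
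$$
\tfrac12\,\omega(\ell)\le t_f^*(\varepsilon,\delta)\le32(\kappa^2+1)\,\omega(\ell).
$$

See Appendix F.

Expected distortion can be much smaller than the radius. To describe it, let $k_*$ be the largest integer with $\delta G_\varepsilon(k_*)\le1/4$. Define the *packing scale* $P_f(\varepsilon,\delta)$ as the least $r\ge\omega(\lceil1/\varepsilon\rceil)$ with the following property: for all $u$ and all $k\le k_*$, the set $\{f(v):\rho(u,v)\le k\}$ contains at most $2e^{\varepsilon k}$ points at pairwise distances greater than $r$.

**Theorem 4.** *There are universal constants $c_0,C_0>0$ such that, for $0<\varepsilon\le1$ and $0<\delta\le c_0\varepsilon$, every query satisfies*
$$
D_f^*(\varepsilon,\delta)\ge\tfrac1{18}P_f(\varepsilon,\delta),\qquad
D_f^*(6\varepsilon,\delta)\le C_0(\kappa^2+1)P_f(\varepsilon,\delta).
$$

See Appendix G.

The dependence on $\kappa$ cannot be removed, because even very weak privacy with linear distortion bounds it.

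**Proposition 2.** *Suppose that, for one pair $\varepsilon\ge0$ and $\delta<1$, we have $D^*(H,\varepsilon,\delta)\le AH$ for all $H>0$. With $\gamma=e^{-\varepsilon}(1-\delta)$,*
$$
\kappa\le\lceil128\ln(2/\gamma)\rceil\,(1+4A/\gamma).
$$
*Consequently, the following are equivalent for a class of finite alphabets, with constants uniform over the class:*

1. *$\kappa$ is bounded.*
2. *$t_f^*(\varepsilon,\delta)=O(\omega(\ell))$ for all queries and all $\varepsilon\ge0$, $0<\delta<1$.*
3. *$D^*(H,\varepsilon,\delta)=O(H)$ for some fixed $\varepsilon\ge0$ and $\delta<1$.*

See Appendix H.

## VII. Numerical Illustration

Table I evaluates (4) for $n=100$. The middle row is the optimum over all channels in the large-field limit, and it is the same for every $\varepsilon$.

**Table I. Flag alphabet with $n=100$ and $H=1$.**

| $\delta$ | 0.45 | 0.30 | 0.20 | 0.10 | 0.05 |
|---|---|---|---|---|---|
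| Optimal distortion $F_{100}(\delta)$ | 64.25 | 118.2 | 196.0 | 433.5 | 883.5 |
| Radius bound $n/(2\delta)$ | 111.1 | 166.7 | 250 | 500 | 1000 |

## VIII. Design Implications and Scope

A designer only needs channels with a constant total-variation guarantee. Lemma 1 turns two of them into cores, and the taper of Theorem 1 does the rest. Known random partitions give bounded $\kappa$ for doubling metrics [12] and for graphs excluding a fixed minor [11]. Theorems 3 and 4 therefore apply, for example, to every query valued in a tree or a planar network.

Corollary 1 is a worst-case statement, and particular alphabets can do much better. Its constant is established only in the stated order of limits. We also do not locate exactly where the $1/\delta$ law must end. For fixed $\varepsilon>0$ and large $\sigma$, a law $\sigma H/\delta$ can be optimal in order down to $\delta\asymp1/\sigma$ by Proposition 1. It is always improvable once $\delta\ll1/(\sigma\ln\sigma)$ by Theorem 3. The interval between these values remains open.

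Our channels constrain the radius of each support, not its cardinality. We make no efficiency claim for alphabets that are specified implicitly.

## IX. Conclusion

On every finite metric alphabet, total-variation protection at radius $\kappa H$ yields approximate privacy with logarithmic dependence on $1/\delta$. The worst-case price is asymptotically $\kappa^2$, and alphabets built from flags attain it. The same parameter decides whether group privacy gives the optimal radius for all queries.

## Appendix: Proofs

### A. Proof of Lemma 1

Let $\mu$ attain $\tau_\theta(r)$, and let $\nu$ attain $\tau_\theta(\tau_\theta(r))$. Give the labels $j=(y,z)\in\mathcal X\times(0,1]$ the product of counting and Lebesgue measure. Set
$$
y_j=y,\qquad A_j=\{x:\nu(y\mid x)\ge z\},\qquad g_j(x)=\mu(A_j\mid x),
$$
and let $K_j=\{x\in A_j:g_j(x)>1/2\}$. Every point of $A_j$ is within the radius of $\nu$ from $y_j$.

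For every $x$ we have $\int\mathbf 1_{A_j}(x)\,dj=1$, and hence $\int g_j(x)\,dj=1$. Every $x'$ in the support of $\mu(\cdot\mid x)$ is within $\tau_\theta(r)$ of $x$, so
$$
\int\mathbf 1_{A_j}(x)\bigl(1-g_j(x)\bigr)\,dj
=\sum_{x'}\mu(x'\mid x)\sum_y\bigl[\nu(y\mid x)-\nu(y\mid x')\bigr]_+\le\theta .
$$
By Markov's inequality, the labels with $x\in K_j$ have measure at least $1-2\theta$.

If $d(x,K_j)\le r$, the guarantee for $\mu$ gives $g_j(x)>1/2-\theta$. Since $\int g_j(x)\,dj=1$, these labels have measure at most $2/(1-2\theta)$. Dividing the measure by $1-2\theta$ gives (2). Merging labels with the same pair $(y_j,K_j)$ makes the family finite. ∎

### B. Proof of Theorem 1

Write $k=k_0+k_1$ for the two terms defining $k$, and apply Lemma 1 with $r=\omega(k)$. Let $\rho_j(u)=\rho(u,f^{-1}(K_j))$, possibly infinite. Define
$$
W(i)=\exp\bigl(-\eta\min\{i,k_0\}-(\varepsilon-2\eta)[i-k_0]_+\bigr)\quad(0\le i\le k),
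$$
and $W(i)=0$ for $i>k$. The choices of $k_0$ and $k_1$ give
$$
N_\theta W(k_0)\le\eta,\qquad N_\theta W(k)\le\delta .
$$

On input $u$, choose $j$ with probability $\lambda_jW(\rho_j(u))/Z(u)$, where $Z(u)$ normalizes, and report $y_j$. By (2), $Z(u)\ge1$. Any label of positive probability satisfies $d(f(u),K_j)\le r$. This proves the radius bound, and it shows that these labels have total weight $\sum\lambda_j\le N_\theta$.

Fix $(u,v)\in\mathcal R$. If $\rho_j(v)<k_0$, then $W(\rho_j(v))\le e^\eta W(\rho_j(u))$. Otherwise $W(\rho_j(v))\le W(k_0)$. Hence
$$
Z(v)\le e^\eta Z(u)+\eta\le e^{2\eta}Z(u).
$$
If $\rho_j(u)<k$, then $W(\rho_j(u))\le e^{\varepsilon-2\eta}W(\rho_j(v))$, because $\eta\le\varepsilon-2\eta$. Labels with $\rho_j(u)=k$ have total probability at most $N_\theta W(k)\le\delta$. Therefore, for every event $E$,
$$
M(E\mid u)\le e^{\varepsilon-2\eta}\frac{Z(v)}{Z(u)}M(E\mid v)+\delta\le e^\varepsilon M(E\mid v)+\delta .
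$$

For (3), take $\eta=(\ln(1/\delta))^{-1/2}$. Then $k=(1+o(1))\ln(1/\delta)/\varepsilon$, while $\omega(k)\le kH$ and $\tau_\theta(\tau_\theta(r))\le\kappa_\theta^2r$. ∎

### C. Proof of Proposition 1

*Geometry of flags.* For flags $x,y$, the Jordan–Hölder permutation [16] is
$$
\pi(i)=\min\{j:x_i\subseteq x_{i-1}+y_j\},\qquad 1\le i\le n.
$$
Call $i\le n-1$ an *ascent* of $(x,y)$ if $\pi(i)<\pi(i+1)$. A *panel* of index $i$ is the set of $q+1$ flags obtained by varying $x_i$ alone. We need three facts.

- **(F1)** Given $y$, $x_{i-1}$, and $x_{i+1}$, exactly one of the $q+1$ choices of $x_i$ makes $i$ an ascent.
- **(F2)** $d(x,y)$ is the number of inversions of $\pi$.
- **(F3)** If $x_i=y_i$, then $\pi$ preserves $\{1,\dots,i\}$.

To verify them, consider the images of $y_j\cap x_{i+1}$ in the plane $x_{i+1}/x_{i-1}$. They become a line at some index $a$ and the whole plane at some $b>a$. The pair $(\pi(i),\pi(i+1))$ equals $(a,b)$ if $x_i/x_{i-1}$ is that line, and $(b,a)$ otherwise. The other values of $\pi$ do not depend on $x_i$. This proves (F1). It also shows that one step changes the number of inversions by at most one, and that any descent can be removed in one step. Since $\pi$ is the identity exactly when $x=y$, (F2) follows. Fact (F3) is immediate from the definition.

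*Upper bounds.* For $0<p\le1$, draw $U$ uniformly from $[0,1)$. Split $\{1,\dots,n\}$ into *blocks* on which $\lfloor ip+U\rfloor$ is constant. Let $C$ be the set of $i$ such that $i$ and $i+1$ lie in different blocks. Each index belongs to $C$ with probability $p$. The indices $i$ and $i+j$ share a block with probability $[1-jp]_+$.

Fix a completion of every partial flag, and report the completion of $(x_i)_{i\in C}$. Flags within distance $H$ differ in at most $H$ subspaces, so their output laws are within total variation $Hp$. By (F3), inversions occur only inside blocks. The distortion is therefore at most $F_n(p)$. Blocks have size at most $\lceil1/p\rceil$, so the radius is at most $n/(2p)$. Take $p=\delta/H$.

*Lower bounds.* Let $M$ be private, let $x$ be uniform, and let $Y\sim M(\cdot\mid x)$. Fix a set $I$ of at most $H$ indices, no two consecutive, and condition on the subspaces outside $I$. The remaining subspaces are independent, each uniform among $q+1$ choices. Fix one flag $x'$ consistent with the conditioning, so that $d(x,x')\le H$.

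Let $E_x$ be the set of $y$ for which $(x,y)$ has an ascent in $I$. By (F1), each $y$ belongs to $E_x$ with conditional probability at most $H/(q+1)$. Averaging $M(E_x\mid x)\le e^\varepsilon M(E_x\mid x')+\delta$ gives
$$
\Pr\{(x,Y)\text{ has an ascent in }I\}\le\delta'.
$$

The pair $(i,i+j)$ is an inversion whenever none of $i,\dots,i+j-1$ is an ascent. For $H=1$, this has probability at least $1-j\delta'$. For general $H$, split these indices into residue classes modulo $\max\{2,\lceil j/H\rceil\}$. There are at most $2+j/H$ classes, each an admissible set $I$. The probability is then at least $1-2\delta'-j\delta'/H$. Sum over pairs and apply (F2). ∎

### D. Proof of Theorem 2

*The graph.* Choose a prime $q\ge n^2e^{\varepsilon m}$. Take the flags of $\mathbb F_q^n$ as vertices, and add one *hub* for each panel. Join each hub to each flag of its panel by a separate path of $m$ edges, called an *arm*. Distances between flags are $2m$ times their distances in $\mathcal F_{n,q}$.

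*Distortion.* Take a channel that is private at range one, and move each report to a nearest flag. This preserves privacy and moves the report by at most $m$. Let $x$ be a uniform flag and $Y$ the resulting report.

Apply (1) between $x$ and its hub of index $i$, and average over the panel using (F1). This gives
$$
\Pr\{i\text{ is an ascent of }(x,Y)\}\le\frac{e^{\varepsilon m}}{q+1}+\delta G_\varepsilon(m)\le\frac2{n^2}.
$$
With probability at least $1-2/n$ there is no ascent, and then $d(x,Y)=mn(n-1)$. The original distortion is therefore at least $(1-2/n)mn(n-1)-m\ge(n^2-3n)m$.

It remains to bound $\tau_\theta(H)/H$. It suffices to treat integers $H\ge1$.

*Short ranges.* Suppose $4H\le m$. Number the edges of every arm consecutively, starting from its flag. Delete the edges whose numbers lie in one uniformly random residue class modulo $4H$. Report a fixed vertex of the component containing the input. Components have diameter at most $8H$, and a path of at most $H$ edges is cut with probability at most $1/4$. Thus $\tau_\theta(H)\le8H$.

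*The channel for long ranges.* Let $h=H/m\ge1/4$. Choose a number $B$ and a nondecreasing function $b:[0,1]\to[0,1]$ as follows, where $k\ge0$ is an integer.

- If $2k+1\le h<2k+2$, put $B=2k+2$ and $b(s)=\mathbf 1\{s>0\}$.
- If $h=2k+\phi$ with $0\le\phi<1$, put
$$
\psi=\frac\phi{2-\phi},\qquad B=2k+1+\psi,\qquad b(s)=\frac{s+[s-\phi]_+}{2-\phi}.
$$

In both cases $b(0)=0$, $b(1)=1$, and $1\le B\le h+1\le5h$. Set $p=2\theta/B<1$.

Describe a vertex by $(x,i,s)$ if it lies on the arm from the flag $x$ to its hub of index $i$, at distance $sm$ from the hub. Put $a=1-b(s)$. Draw $C$ from the law in Appendix C, reweighted by the density
$$
\frac{1-a\,\mathbf 1\{i\in C\}}{1-pa},
$$
and report the completion of $(x_j)_{j\in C}$. At a flag, $a=0$ and the choice of $i$ is irrelevant. At a hub, $i\notin C$ and the choice of $x$ is irrelevant. The channel is therefore well defined.

*Total variation.* Take vertices $(x,i,s)$ and $(x',i',s')$ within distance $hm$, with corresponding values $a$ and $a'$. Fix a shortest path between them. Let $N$ be the number of hubs on it, endpoints included, and let $I$ be their set of indices. The flags $x$ and $x'$ agree outside $I$.

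Call an endpoint *inward* if the path contains its hub, and *outward* otherwise. Let $\Lambda$ be $N$ plus the sum of the $a$-values of the outward endpoints. In the exceptional case where $N=0$ and both descriptions use the same arm, let $\Lambda=\max\{a,a'\}$ instead. Put $a_*=\min\{a,a'\}$.

A set $C$ disjoint from $I$ produces the same report at both endpoints. By a union bound, the two output laws have overlap at least $(1-p\Lambda)/(1-pa_*)$. We claim that
$$
2\Lambda-a_*\le B. \tag{5}
$$
Given (5), their total variation distance is at most
$$
\frac{p(\Lambda-a_*)}{1-pa_*}\le\frac{\theta-pa_*/2}{1-pa_*}\le\theta .
$$

Suppose first that $2k+1\le h<2k+2$. Outward endpoints have $a$-value zero, so $\Lambda=N$. Consecutive hubs on the path are $2m$ apart, so $N\le k+1$. This proves (5).

Now let $h=2k+\phi$. The definition of $b$ gives
$$
s\le s'+\phi\ \Longrightarrow\ b(s)\le\frac{2s'+\phi}{2-\phi}\le2b(s')+\psi
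\ \Longrightarrow\ 2a'-a_*\le1+\psi. \tag{6}
$$
Up to symmetry there are four cases. We measure path lengths in units of $m$.

1. *Both endpoints are inward.* The length is $2(N-1)+s+s'$, so $\Lambda=N\le k+1$. Inequality (5) is clear if $N\le k$. If $N=k+1$, then $s,s'\le\phi$. Hence $a_*\ge1-\psi$, which gives (5).

2. *The first is inward and the second outward.* The length is $2N+s-s'$, so $N\le k$, and $\Lambda=N+a'$. If $N<k$, then $2\Lambda\le2k$. If $N=k$, then $s\le s'+\phi$, and (6) gives (5).

3. *Both are outward, outside the exceptional case.* Put $\alpha=1-s$ and $\alpha'=1-s'$. The length is $2N+\alpha+\alpha'$, so $N\le k$. Assuming $a\ge a'$, we have $2\Lambda-a_*=2N+2a+a'$. This is at most $2k+1$ if $N<k$. If $N=k$, then $\alpha+\alpha'\le\phi$. Since $(2-\phi)a=\min\{2\alpha,\,\alpha+1-\phi\}$, and likewise for $a'$,
$$
2a+a'\le\frac{2(\alpha+1-\phi)+2\alpha'}{2-\phi}\le\frac2{2-\phi}=1+\psi .
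$$

4. *The exceptional case.* If $k\ge1$, then $2\Lambda\le2\le B$. If $k=0$, then $|s-s'|\le\phi$, and (6) applies in both orders.

This proves (5).

*Radius.* For $z\ge1$ and $L=\lfloor z\rfloor$, define
$$
\chi(z)=2L-\frac{L(L+1)}z.
$$
This function is continuous, has slope at most two, and satisfies $\chi(z)\ge L-1$.

Take $z=1/p$. Every block other than the first and last has size $g\in\{L,L+1\}$, for which $g(g-1)=2Lg-L(L+1)$. If these blocks contain $n'$ indices in total, there are at least $p(n'-1)$ of them. They therefore contribute at most $n'\chi(z)+L+1$ to $\sum g(g-1)$. An end block of size $g$ contributes at most $gL\le g\chi(z)+L+1$.

By (F2) and (F3), the report is within $m\sum g(g-1)$ of $x$, and the input is within $m$ of $x$. So the radius is at most
$$
m\bigl(n\chi(1/p)+3/p+4\bigr). \tag{7}
$$

We have $\chi(B)\le h$. In the first case this holds because $\chi(2k+2)=2k+1$. In the second,
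$$
\chi(B)=2k+\frac{(2k+2)\psi}{2k+1+\psi}\le2k+\frac{2\psi}{1+\psi}=h .
$$
Using $1/p=B/(2\theta)$, $\theta\ge1/4$, $B\le5h$, and $h\ge1/4$, we obtain
$$
\chi(1/p)\le h+20(1-2\theta)h,\qquad 3/p+4\le46h .
$$
Substituting into (7) gives the stated bound on $\kappa_\theta$. ∎

### E. Proof of Corollary 1

The upper bound is (3). For the lower bound, apply Theorem 2 with
$$
n=\left\lfloor\frac{K-46}{1+20(1-2\theta)}\right\rfloor .
$$
For fixed $n$ and $\varepsilon$, we have $m\sim\ln(1/\delta)/\varepsilon$ as $\delta\downarrow0$. The ratio $(n^2-3n)/K^2$ tends to one as $K\to\infty$ and then $\theta\uparrow1/2$. Since $D^*\le t^*$, both bounds apply to both quantities. ∎

### F. Proof of Theorem 3

Suppose $\rho(u,v)\le\ell$ and the two output supports are disjoint. Applying (1) to the support at $u$ gives $1\le\delta G_\varepsilon(\ell)$, a contradiction. The supports therefore meet, and $d(f(u),f(v))\le2t_f^*$.

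For the upper bound we use a second taper. Given cores, an integer $k\ge1$, and $a\ge0$, choose label $j$ with probability proportional to
$$
\lambda_j\,G_a\bigl([k-\rho_j(u)]_+\bigr), \tag{8}
$$
and report $y_j$. Suppose that, for every $u$, the labels with $\rho_j(u)<k$ have total weight at most $N$. Put $\beta=N/G_a(k)$.

The normalizer satisfies $Z(u)\ge G_a(k)$. For a protected pair, the identity $G_a(i+1)=e^aG_a(i)+1$ gives $Z(v)\le(e^a+\beta)Z(u)$ and
$$
M(E\mid u)\le e^a\frac{Z(v)}{Z(u)}M(E\mid v)+\beta
\le e^{2a}M(E\mid v)+\frac{(1+e^a)N}{G_a(k)}. \tag{9}
$$

Take $a=\varepsilon/2$, $k=32\ell$, and the cores for $\theta=1/4$ and $r=\omega(k)$, so that $N=8$. Then
$$
\frac{G_a(k)}{1+e^a}=G_\varepsilon(16\ell)\ge8G_\varepsilon(\ell+1)\ge\frac8\delta .
$$
By (9), the channel is $(\varepsilon,\delta)$-private. Its radius is at most $(1+\kappa^2)\omega(32\ell)\le32(1+\kappa^2)\omega(\ell)$. ∎

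### G. Proof of Theorem 4

*Lower bound.* Let a private channel have distortion $D$. Suppose $\rho(u,v)\le\lceil1/\varepsilon\rceil$ and $r=d(f(u),f(v))>0$. Apply (1) and Markov's inequality to the open ball of radius $r/2$ around $f(u)$. This gives
$$
1-2D/r\le2e^2D/r+e^2c_0 .
$$
For small $c_0$ it follows that $r\le18D$. Thus $\omega(\lceil1/\varepsilon\rceil)\le18D$.

Next take inputs $v_i$ within $k\le k_*$ steps of $u$, with values more than $18D$ apart. The closed balls of radius $9D$ around these values are disjoint, and the $i$th has probability at least $8/9$ under $v_i$. By (1), it has probability at least $e^{-\varepsilon k}(8/9-1/4)\ge e^{-\varepsilon k}/2$ under $u$. There are therefore at most $2e^{\varepsilon k}$ such inputs. Hence $P_f\le18D$.

*Upper bound.* Use the cores for $\theta=1/4$ and $r=P_f$. A maximal separated set is a cover, so (2) gives
$$
\sum_{j:\,\rho_j(u)\le k}\lambda_j\le16e^{\varepsilon k}\qquad(k\le k_*). \tag{10}
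$$
Apply (8) with $k=k_*$ and $a=3\varepsilon$. Put $T=e^{\varepsilon k_*}$. Maximality of $k_*$ gives $T\ge\varepsilon/(4e\delta)$. The additive term in (9) is therefore at most
$$
\frac{16T(e^{6\varepsilon}-1)}{T^3-1}=O(\delta^2/\varepsilon),
$$
which is at most $\delta$ for small $c_0$. So the channel is $(6\varepsilon,\delta)$-private.

A label with $\rho_j(u)=i<k_*$ has probability at most $\lambda_je^{-3\varepsilon i}$. Its error is at most $\omega(i)+\kappa^2P_f\le(1+\varepsilon i+\kappa^2)P_f$. Grouping labels by $z=\lfloor\varepsilon i\rfloor$ and using (10), the distortion is at most
$$
\sum_{z\ge0}16e^{z+1}e^{-3z}(2+z+\kappa^2)P_f\le C_0(\kappa^2+1)P_f .\qquad∎
$$

### H. Proof of Proposition 2

Fix $H$, and put $k=\lceil128\ln(2/\gamma)\rceil$ and $t=4AkH/\gamma$. Take a private channel at range $kH$ with distortion at most $AkH$. Protected rows have overlap at least $\gamma$. Delete all entries at distance greater than $t$ from the input, which removes mass at most $\gamma/4$ from each row. Writing $\varphi_y(x)$ for the square roots of the remaining entries, we have
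$$
\sum_y\varphi_y(x)^2\le1,\qquad
\sum_y\varphi_y(x)\varphi_y(x')\ge\gamma/2\quad\text{if }d(x,x')\le kH. \tag{11}
$$

Let $\xi$ be a symmetric probability measure on pairs within distance $H$. For nonempty $V\subseteq\mathcal X$, put $w(x)=\xi(\{x\}\times V)$ for $x\in V$. We claim that some nonempty $S\subseteq V$ lies in a ball of radius $t+kH$ and satisfies
$$
\xi\bigl(S\times(V\setminus S)\bigr)\le w(S)/8. \tag{12}
$$

If some $w(x)=0$, take $S=\{x\}$. Otherwise $Q(x,x')=\xi(x,x')/w(x)$ is a reversible Markov kernel on $V$. By (11), some $\varphi_y$ that is nonzero on $V$ satisfies
$$
\langle\varphi_y,Q^k\varphi_y\rangle_w\ge(\gamma/2)\|\varphi_y\|_w^2.
$$
Every $k$-step walk from its support stays within $t+kH$ of $y$. The restriction of $Q$ to that ball therefore has Perron eigenvalue $\zeta\ge(\gamma/2)^{1/k}$. Let $g\ge0$ be a corresponding eigenvector, extended by zero. Cauchy–Schwarz gives
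$$
\frac12\sum_{x,x'\in V}\xi(x,x')\,|g(x)^2-g(x')^2|
\le\sqrt{1-\zeta^2}\,\|g\|_w^2\le\frac18\|g\|_w^2 .
$$
Integrating over the level sets of $g^2$ produces a set satisfying (12).

Starting from $V=\mathcal X$, repeatedly remove such a set and map it to the center of its ball. The resulting map moves each point by at most $t+kH$ and separates pairs of total $\xi$-mass at most $1/4$. By the minimax theorem, some distribution over maps with this displacement separates every protected pair with probability at most $1/4$. Hence $\tau_{1/4}(H)\le t+kH$, which is the stated bound.

This proves that (3) implies (1) in the list of equivalent conditions. Theorem 3 shows that (1) implies (2). Finally, (2) implies (3) because $D^*\le t^*$ and $\omega(\ell)\le\ell H$. ∎
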